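\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}

\title{\textbf{A Two-Fifths Law for Adam\\ and Its Loss-Parameterized Fisher Width}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In logistic regression with Gaussian covariates and a noiseless teacher,
gradient flow has loss of order $t^{-1/3}$ and Fisher width proportional
to the square root of the loss. Recent work proposes that the exponent
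$1/3$ is shared by all common optimizers once they are tuned.

We determine the late-time behaviour of one-pass Adam in this model, with
momentum, bias correction, any fixed batch size, and zero stability
constant. For step sizes $\eta t^{-a}$, $0\le a<1$, we obtain the exact
growth of the parameter norm and the limit law of the misalignment. They
give, in probability,
\[
 L(\theta_t)\asymp t^{-\min\{(1-a)/2,\,(1+3a)/4\}},
 \qquad
 w_F(T;\theta_t)\asymp t^{-(1-a)/4}.
\]
For isotropic covariates this holds from every initialization, provided
the teacher is not a coordinate axis. At $a=1/5$ the loss is almost surely
$t^{-2/5}$ up to logarithms, a rate that SGD with bounded step sizes cannot
reach. The same value of $a$ separates two kinds of Fisher-width branch.
Above it, Adam follows the gradient-flow branch multiplied by an explicit
constant, generically smaller than one. Below it, the exponent of the
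branch changes, and a constant step size gives $w_F\asymp L$. The
mechanism is that Adam's second moment becomes a record process of small
margins.
\end{abstract}

\section{Introduction}

\subsection{Optimizer Dependence of the Fisher-Width Law}

Let $G(\theta)$ be the Fisher matrix of a statistical model and let $T$ be
a compact probe. The Fisher width \citep{KyWidth} is
\[
 w_F(T;\theta)=w\bigl(G(\theta)^{1/2}T\bigr),
 \qquad
 w(T)=\E_{g\sim N(0,I_d)}\sup_{v\in T}\ip gv .
\]
Ky \citep{Ky} followed this quantity during training. For logistic
regression with isotropic Gaussian covariates and a noiseless teacher,
that paper proves that population gradient flow satisfies
\begin{equation}
 L(\theta(t))\asymp t^{-1/3},
 \qquad
 w_F(B_2^d;\theta(t))\sim
 \frac{\sqrt6}{\pi}\,\E[\chi_{d-1}]\sqrt{L(\theta(t))}.
 \label{eq:ky}
\end{equation}
Its experiments compare optimizers at equal loss. Adam stays close to the
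gradient-descent curve in the logistic model and falls clearly below it in
a neural network. The theory does not cover Adam.

The first relation in \eqref{eq:ky} has also been proposed as a source of
neural scaling laws \citep{Liu,Kuhn}. Lee et al.\ \citep{Lee} argue, from
simulations and a diffusion approximation, that tuning an adaptive
optimizer can improve the prefactor but leaves the exponent at $1/3$.
Both relations in \eqref{eq:ky} thus raise the same question: are they
properties of the learning problem, or of the optimizer? We show that Adam
changes both, even when the covariates are perfectly conditioned.

\subsection{Record Margins and the Exponent $2/5$}

We first describe the mechanism informally. Write $\theta=\alpha u+\omega$,
where $u$ is the teacher and $\omega$ is the misalignment. A sample with
margin $q>0$ has a gradient of size about $e^{-q}$, and margins are spread
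over a range of order $\alpha$. At low loss, the second moment of Adam is
therefore dominated by one past sample. Write it as $e^{-2h}$. A new sample
with $q>h$ is ignored. A sample with $q<h$ causes a full sign step and
resets $h$ to $q$. In between, forgetting raises $h$ by
$\gamma=\frac12\log(1/\beta_2)$ per step. Hence
\[
 h_{t+1}\approx\min\{h_t,q_t\}+\gamma,
 \qquad h_t\asymp\sqrt{\alpha_t}.
\]

SGD learns from margins of order one, whereas Adam learns from margins up
to order $\sqrt\alpha$. The outward drift is quadratic in this range, and
the noise variance is only linear in it. This suggests
\[
 \dot\alpha\asymp\frac{\eta_t h^2}{\alpha^2}\asymp\frac{\eta_t}{\alpha},
 \qquad
 \operatorname{Var}\omega\asymp\eta_t h\asymp\eta_t\sqrt\alpha,
 \qquad
 L\asymp\frac{1+\|\omega\|^2}{\alpha}.
\]
The two parts of the loss balance when $\eta_t\asymp\alpha^{-1/2}$, and
then $\alpha\asymp t^{2/5}$. We prove these relations, with their
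constants, for the discrete stochastic algorithm.
Table~\ref{tab:regimes} lists the resulting regimes.

\begin{table}[htbp]
\centering
\caption{Late-time regimes for step sizes $\eta_t=\eta t^{-a}$. The last
column compares Fisher width with the gradient-flow branch at equal loss.}
\label{tab:regimes}
\begin{tabular}{lccl}
\toprule
Dynamics & Norm & Loss & Matched-loss ratio\\
\midrule
Gradient flow \citep{Ky} & $t^{1/3}$ & $t^{-1/3}$ & tends to $1$\\
Adam, $0\le a<1/5$ & $t^{(1-a)/2}$ & $t^{-(1+3a)/4}$ & tends to $0$\\
Adam, $a=1/5$ & $t^{2/5}$ & $t^{-2/5}$ & has a limit law on $(0,1)$\\
Adam, $1/5<a<1$ & $t^{(1-a)/2}$ & $t^{-(1-a)/2}$ & tends to an explicit constant\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions and Scope}

\begin{enumerate}
\item \textbf{Exact late-time dynamics.}
For any Gaussian covariance, on the event that the loss tends to zero, we
prove an almost sure law for the norm. The misalignment has an almost sure
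limit for $a>1/5$ and Gaussian fluctuations for $a\le1/5$
(Theorem~\ref{thm:late}). All hyperparameters are fixed.

\item \textbf{Global selection.}
This event always has positive probability. It has probability one if the
covariates are isotropic or the step size is constant
(Theorem~\ref{thm:global}). The initialization and the size of $\eta$ are
arbitrary.

\item \textbf{A better scaling exponent than SGD.}
With $a=1/5$, Adam has loss $t^{-2/5}$, up to logarithms, at all late times
of a single run (Corollary~\ref{cor:loss}). SGD with bounded steps almost
surely fails to reach $o(t^{-1/3})$ (Proposition~\ref{prop:sgd}).

\item \textbf{The Fisher-width branches of Adam.}
We find the matched-loss ratio for the full Fisher matrix. It depends on
the optimizer and is the same for all nondegenerate fixed probes
(Corollary~\ref{cor:branch}).
\end{enumerate}

The model is linear and binary, the dimension is fixed, and each step uses
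fresh samples. As in \citep{Zhang,Baek}, the stability constant of Adam is
zero. This assumption matters, and we return to it in
Section~\ref{sec:discussion}. We report no experiments.

\subsection{Related Work}

\paragraph{One-third scaling.}
Liu et al.\ \citep{Liu} derive the exponent $1/3$ for an aligned softmax
student. K\"uhn, Thelge and Rosenow \citep{Kuhn} obtain it for online SGD in
the thermodynamic limit. The loss formula in Lemma~\ref{lem:static} is the
two-class form of their boundary-layer expansion, here with unbounded
misalignment allowed. Lee et al.\ \citep{Lee} split the loss into radial
and tangential parts and propose the relation $2\alpha_r+\alpha_t=1$
between their decay exponents. At constant step size our exponents are
$1/2$ and $1/4$, so this combination equals $5/4$. The relation is therefore
not an asymptotic law for Adam in the present setting. This does not
contradict their measurements, which concern many classes and a finite
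range of times.

\paragraph{Adam on separable data.}
The limiting direction of Adam \citep{KingmaBa} on a finite separable
dataset is studied in \citep{Zhang,Baek}. Its dependence on the stability
constant and on the schedule is studied in \citep{Fan,Gronich}. Those
problems have a positive margin. Our population has none, and arbitrarily
small margins keep arriving.

\paragraph{Separations between adaptive methods and SGD.}
Sign methods can improve scaling laws when the data have power-law
structure \citep{Benhaim,Wang}. Second-moment normalization can also
improve tail bounds \citep{Jin}. The improvement proved here needs neither
ill-conditioning nor heavy-tailed data.

\paragraph{Related ideas.}
Regrouping momentum by the gradient that generates it is a standard device
\citep{Defossez}. Dereich and Jentzen \citep{Dereich} showed that the mean
field of Adam differs from the gradient field. The scaling limit suggested
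by the recursion for $h_t$ is the Rayleigh process of \citep{Evans}.
Updating on smallest margins recalls the minimum-overlap algorithm
\citep{Krauth}, and a similar balance between a quadratic and a linear
bandwidth effect gives the rate $n^{-2/5}$ of the smoothed maximum score
estimator \citep{Horowitz}.

\paragraph{Position of the present work.}
We take the model and the matched-loss comparison from \citep{Ky}. To our
knowledge, the exponent $2/5$ for Adam, the transition at $a=1/5$, and the
associated limit laws are new.

\section{Model and Low-Loss Fisher Geometry}

\subsection{Gaussian Teacher and One-Pass Adam}

Let $\Sigma\succ0$. We write $\|\theta\|^2=\theta^\top\Sigma\theta$ and use
$|\cdot|$ for the Euclidean norm. The data are
\[
 X\sim N(0,\Sigma),\qquad Y=\sign\ip uX,\qquad \|u\|=1.
\]
With $\sigma(q)=(1+e^{-q})^{-1}$, $\ell(q)=\log(1+e^{-q})$ and $\xi=YX$, set
\[
 L(\theta)=\E\,\ell(\ip\theta\xi),
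 \qquad
 G(\theta)=\E\bigl[\sigma'(\ip\theta X)XX^\top\bigr].
\]
Let $\bar u=\Sigma u$, $\Sigma_\perp=\Sigma-\bar u\bar u^\top$ and
$s_j=\sqrt{(\Sigma_\perp)_{jj}}$. \emph{We assume that $u$ has at least two
nonzero coordinates}, which is equivalent to $s_j>0$ for all $j$.
The matrix $\Pi=I-u\bar u^\top$ is the $\Sigma$-orthogonal projection onto
$H=\bar u^\perp$. Write
\[
 \theta=\alpha u+\omega,\qquad
 \alpha=\ip{\bar u}\theta,\qquad \omega=\Pi\theta,\qquad r=\|\theta\|.
\]
There are independent $z\sim|N(0,1)|$ and $\zeta\sim N(0,\Sigma_\perp)$ with
\begin{equation}
 \xi=z\bar u+\zeta,
 \qquad
 \ip\theta\xi=\alpha z+\ip\omega\zeta .
 \label{eq:margin}
\end{equation}

Throughout, fix
\[
 B\ge1,\qquad 0\le\beta_1<\sqrt{\beta_2}<1,\qquad
 \eta_t=\eta t^{-a},\qquad \eta>0,\qquad 0\le a<1,
\]
and any $\theta_1\in\mathbb R^d$. At time $t$, draw independent copies
$\xi_{t,1},\dots,\xi_{t,B}$ of $\xi$ and put
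\[
 x_{t,i}=\sigma(-\ip{\theta_t}{\xi_{t,i}})\,\xi_{t,i},
 \qquad g_t=\sum_{i=1}^Bx_{t,i}.
\]
Starting from $M_0=V_0=0$, Adam performs the coordinatewise updates
\begin{gather}
 M_t=\beta_1M_{t-1}+g_t,\qquad V_t=\beta_2V_{t-1}+g_t^2,\notag\\
 \theta_{t+1}=\theta_t+\eta_tk_t\frac{M_t}{\sqrt{V_t}},
 \qquad
 k_t=\frac{1-\beta_1}{1-\beta_1^t}\sqrt{\frac{1-\beta_2^t}{1-\beta_2}} .
 \label{eq:adam}
\end{gather}
This is the usual bias-corrected algorithm with its scalar factors
collected in $k_t$.

Let $\F_t$ be generated by the batches before time $t$, and write
$\E_t=\E[\,\cdot\mid\F_t]$. Positive constants $c,C$ may depend on
$\Sigma$, $u$ and the hyperparameters, and may change between lines.

\subsection{Loss and Width Near the Teacher Direction}

Fix a compact probe $T$ with $w_T:=w(\Sigma_\perp^{1/2}T)>0$. For
$\Sigma=I$ and $T=B_2^d$ we have $w_T=\E[\chi_{d-1}]$. Define the
matched-loss ratio
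\[
 \mathcal R(\theta)
 =\frac{w_F(T;\theta)}{(\sqrt6/\pi)\,w_T\sqrt{L(\theta)}} .
\]
The width law in \eqref{eq:ky} states that $\mathcal R\to1$.

\begin{lemma}[Low-loss geometry]
\label{lem:static}
We have $L(\theta)\to0$ if and only if $\alpha\to\infty$ and
$\|\omega\|^2/\alpha\to0$. In that case
\[
 L(\theta)\sim\frac{\pi^2+3\|\omega\|^2}{6\sqrt{2\pi}\,\alpha},
 \qquad
 w_F(T;\theta)\sim\frac{w_T}{(2\pi)^{1/4}\sqrt\alpha},
 \qquad
 \mathcal R(\theta)\sim\Bigl(1+\frac{3\|\omega\|^2}{\pi^2}\Bigr)^{-1/2}.
\]
\end{lemma}

\begin{proof}
The loss is at least $\E\ell(rz)$, and at least $\log2$ times the
classification error. Thus $L\to0$ forces $\alpha\to\infty$ and
$\|\omega\|/\alpha\to0$. It suffices to prove the formulas under these two
conditions. Let $\phi$ be the standard normal density and
$b=\ip\omega\zeta\sim N(0,\|\omega\|^2)$. Then
\[
 L=\frac2\alpha\,\E\int_0^\infty\ell(y+b)\phi(y/\alpha)\,dy .
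\]
Replacing $\phi(y/\alpha)$ by $\phi(0)$ costs
$O((1+\|\omega\|)^3/\alpha^3)$. Moreover,
\[
 \int_0^\infty[\ell(y+b)+\ell(y-b)]\,dy=\frac{\pi^2}6+\frac{b^2}2,
\]
since the two sides agree at $b=0$ and have derivative
$\ell(-b)-\ell(b)=b$. This gives the first formula.

For $e=\Sigma\theta/r$ we have
$G=\E[\sigma'(rz)](\Sigma-ee^\top)+\E[z^2\sigma'(rz)]\,ee^\top$.
Here $e\to\bar u$, $r\E\sigma'(rz)\to\phi(0)$ and
$r\E[z^2\sigma'(rz)]\to0$. Hence $\alpha G\to\phi(0)\Sigma_\perp$.
Continuity of $G\mapsto w(G^{1/2}T)$ gives the second formula, and the third
is a quotient of the first two.
\end{proof}

\subsection{The One-Third Baseline}

For comparison we record a short bound for SGD, consistent with
\citep{Kuhn}.

\begin{proposition}[SGD with bounded steps]
\label{prop:sgd}
Replace \eqref{eq:adam} by $\theta_{t+1}=\theta_t+\eta_t'M_t$, where
$\eta_t'\ge0$ is any bounded sequence. Then
$\limsup_t t^{1/3}L(\theta_t)>0$ almost surely.
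\end{proposition}

\begin{proof}
Let $Y_t=\ip u{g_t}\ge0$, so that $\ip u{\theta_t}\le C+C\sum_{s<t}Y_s$.
Consider the event $L(\theta_t)=o(t^{-1/3})$. On it, \eqref{eq:margin} and
Lemma~\ref{lem:static} give, for large $t$,
\[
 \E_tY_t\le C\frac{1+\|\omega_t\|^2}{\alpha_t^2}\le CL(\theta_t)^2,
 \qquad
 \ip u{\theta_t}\ge\frac c{L(\theta_t)} .
\]
So for every $\epsilon>0$ we eventually have both
$\sum_{s<t}\E_sY_s\le\epsilon t^{1/3}$ and $\sum_{s<t}Y_s\ge t^{1/3}$.
For fixed $t$, stop the second sum before the first exceeds
$\epsilon t^{1/3}$. Markov's inequality shows that the two bounds hold
together with probability at most $\epsilon$. By Fatou's lemma the event is
null.
\end{proof}

\section{The Response of Adam to a Single Batch}
\label{sec:response}

\subsection{Impulse Decomposition}

Set
\[
 \gamma=\tfrac12\log\frac1{\beta_2},\qquad
 \kappa=\frac{\beta_1}{\sqrt{\beta_2}},\qquad
 \delta_t=\frac{\eta_tk_t}{1-\kappa},\qquad
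 K=\frac{1-\beta_1}{(1-\kappa)\sqrt{1-\beta_2}} .
\]
Then $\delta_t/\eta_t\to K$ geometrically. In particular
$\sum_{t\ge m}|\delta_{t+1}-\delta_t|\le C\delta_m$. Define,
coordinatewise,
\[
 A_t=\beta_2V_{t-1}=e^{-2h_t},\qquad
 \psi_A(y)=\frac y{\sqrt{A+y^2}},\qquad p_t=\psi_{A_t}(g_t).
\]
The \emph{threshold} $h_t$ is $\F_t$-measurable and satisfies
$h_{t+1}\le h_t+\gamma$. The contribution of batch $t$ to the update $k$
steps later is
\begin{equation}
 U_t^{(k)}:=\frac{(1-\kappa)\beta_1^kg_t}{\sqrt{V_{t+k}}}
 =\frac{(1-\kappa)\kappa^k\,g_t}
 {\sqrt{A_t+\sum_{l=0}^ke^{2\gamma l}g_{t+l}^2}}
 =(1-\kappa)\kappa^kp_t\prod_{l=1}^k\sqrt{1-p_{t+l}^2}.
 \label{eq:impulse}
\end{equation}
Its total \emph{impulse} is $U_t=\sum_{k\ge0}U_t^{(k)}$. In each coordinate
$U_t$ has the sign of $p_t$, and
\begin{equation}
 (1-\kappa)|p_t|\le|U_t|\le|p_t|\le1,
 \qquad
 |U_t-p_t|\le|p_t|\sum_{l\ge1}\kappa^lp_{t+l}^2 .
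 \label{eq:Ubounds}
\end{equation}
Also $\theta_{t+1}-\theta_t=\delta_t\sum_{k<t}U_{t-k}^{(k)}$, so each
coordinate moves by at most $\delta_t$ at time $t$.

\begin{lemma}[Pathwise chain rule]
\label{lem:chain}
Suppose that $W$ has bounded gradient and that
$|\nabla W(\theta')-\nabla W(\theta)|\le J(\theta)|\theta'-\theta|$ for all
$\theta,\theta'$. Then, for all $m\le n$,
\[
 W(\theta_n)-W(\theta_m)
 =\sum_{m\le t<n}\delta_t
 \bigl[\ip{\nabla W(\theta_t)}{U_t}+O(\delta_tJ(\theta_t))\bigr]
 +O_W(\delta_m).
\]
In particular, $\theta_n-\theta_m=\sum_{m\le t<n}\delta_tU_t+O(\delta_m)$.
\end{lemma}

\begin{proof}
Expand each increment of $W$ to first order and insert the formula for
$\theta_{t+1}-\theta_t$. The terms $U_t^{(k)}$ with $t<m\le t+k$ or
$t<n\le t+k$ contribute $O_W(\delta_m\sum_kk\kappa^k)$. In the other terms,
replace $\delta_{t+k}\nabla W(\theta_{t+k})$ by $\delta_t\nabla W(\theta_t)$.
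This costs
$\kappa^k[O_W(|\delta_{t+k}-\delta_t|)+O(k\delta_t^2J(\theta_t))]$.
Sum over $k$ and $t$.
\end{proof}

The samples in a batch rarely cancel. The next lemma is proved in
Appendix~\ref{app}.

\begin{lemma}[No cancellation]
\label{lem:cancel}
For every $\theta_t$ and every coordinate $j$, the variable $(x_{t,1})_j$
has no atoms, and
\[
 \PP\Bigl(|(g_t)_j|\le\epsilon\max_i|(x_{t,i})_j|\Bigm|\F_t\Bigr)
 \le C\sqrt\epsilon .
\]
\end{lemma}

Below, $\rho$ is a large parameter comparable to $\alpha$, and
$\Lambda=\rho^{0.27}$. The symbol $\tO$ hides a fixed power of $\log\rho$.
An event holds \emph{with overwhelming probability} (w.o.p.) if it fails
with probability $O(\rho^{-n})$ for every $n$. Call a batch \emph{typical}
if its samples satisfy $|\xi_i|\le\log\rho$ and, with $q_i$ denoting their
margins,
\begin{equation}
 \log|(x_i)_j|=-(q_i)_++O(\log^2\rho),
 \qquad
 \log|g_j|=-\min_i(q_i)_++O(\log^2\rho)
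 \label{eq:typical}
\end{equation}
for all $i,j$. Since $\log\sigma(-q)=-q_++O(1)$, Lemma~\ref{lem:cancel}
shows that each batch is typical w.o.p., conditionally on the past.

\subsection{Mean Response to One Sample}

Fix a coordinate $j$ and a threshold $h$. Put $A=e^{-2h}$,
$x=\sigma(-\ip\theta\xi)\xi_j$, and
\[
 \varpi=\frac{1+h_++\|\omega\|}{\alpha}.
\]
Sharp estimates will be needed in the range
\begin{equation}
 \rho/2\le\alpha\le2\rho,\qquad \|\omega\|\le2\rho^{0.26},
 \qquad \Lambda\le h\le\rho^{0.51}.
 \label{eq:range}
\end{equation}

\begin{lemma}[One-sample response]
\label{lem:one}
There is $\varphi_1>0$ such that, if $\alpha>0$,
$\|\omega\|\le2\varphi_1\alpha$ and $\varpi\le1$, then
\[
 \E|\psi_A(x)|\le C\varpi,
 \qquad
 \E\psi_A(x)=-\Theta\,\frac{(\Sigma\omega)_j}\alpha+O(\varpi^2)
\]
for some $\Theta\in[c(1+A)^{-1/2},C]$. In the range \eqref{eq:range},
\begin{equation}
 \E\psi_A(x)=\frac2{\pi s_j}
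 \Bigl(\frac{\bar u_jh^2}{2\alpha^2}-\frac{(\Sigma\omega)_j}\alpha\Bigr)
 +O(\rho^{-1.2}).
 \label{eq:sharp}
\end{equation}
\end{lemma}

\begin{proof}
Write $s=s_j$, $\nu=(\Sigma\omega)_j$ and $y=\xi_j$. Regressing
$\ip\omega\zeta$ on $\zeta_j$ gives, for every $\theta$,
\begin{equation}
 q:=\ip\theta\xi=\alpha'z+\frac{\nu y}{s^2}+\Gamma,
 \qquad \alpha'=\alpha-\frac{\nu\bar u_j}{s^2}.
 \label{eq:regress}
\end{equation}
Here $\Gamma$ is centered Gaussian, independent of $(z,y)$, with variance at
most $\|\omega\|^2$. For small $\varphi_1$ we have
$\alpha/2\le\alpha'\le2\alpha$.

Define a positive measure $\mu_y$ on $\mathbb R$ by
$\mu_y((b,\infty))=\psi_A(\sigma(-b)|y|)$. This tail is at most
$\min\{1,|y|e^{h-b}\}$, and
\[
 \psi_A(x)=\sign(y)\int\one\{z<Z\}\,\mu_y(db),
 \qquad
 Z=\frac{(b-\Gamma-\nu y/s^2)_+}{\alpha'} .
\]
The tail bound gives
$\E_\Gamma\int Z^n\,d\mu_y\le C_n(1+|y|)^n\varpi^n$.
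The joint density of $(z,y)$ is at most $Ce^{-cy^2}$, which proves the first
claim. With $\phi_s$ the $N(0,s^2)$ density, Taylor expansion in $z>0$ shows
that the joint density equals
\[
 \sqrt{2/\pi}\,\phi_s(y)\bigl(1+\bar u_jyz/s^2\bigr)+O(z^2e^{-cy^2}).
\]
Let $\mathcal I$ denote integration against $\mu_y(db)\phi_s(y)\,dy$ and the
law of $\Gamma$. Integrating over $z$ gives
\begin{equation}
 \E\psi_A(x)=\sqrt{\frac2\pi}
 \Bigl(\mathcal I[\sign(y)Z]+\frac{\bar u_j}{2s^2}\mathcal I[|y|Z^2]\Bigr)
 +O(\varpi^3).
 \label{eq:expand}
\end{equation}
The second term is $O(\varpi^2)$. In the first, pair $y$ with $-y$ to obtain
\[
 \mathcal I[\sign(y)Z]=-\frac{\nu}{\alpha's^2}\,\Theta_0,
 \qquad
 \Theta_0=\frac12\int_{-1}^1
 \mathcal I\bigl[|y|\one\{b>\Gamma+v\nu y/s^2\}\bigr]\,dv .
\]
For uniform $v$, the variable $\Gamma+v\nu y/s^2$ is symmetric given $y$.
Keeping only $b>0$, and taking $y\sim N(0,s^2)$, we find
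\[
 c(1+A)^{-1/2}\le\tfrac12\E\bigl[|y|\psi_A(|y|/2)\bigr]
 \le\Theta_0\le\E|y|=s\sqrt{2/\pi}.
\]
This proves the second claim.

Assume \eqref{eq:range}. Then w.o.p.\ $|\Gamma|+|\nu y|/s^2\le\Lambda/4$ and
$|\log|y||\le\log^2\rho$. For such $y$, the measure $\mu_y$ gives mass
$1-O(e^{-c\Lambda})$ to $[h-\Lambda/4,h+\Lambda/4]$. The complementary part
of $\mathcal I$ is negligible by Cauchy--Schwarz and the moment bound. Hence
\[
 \Theta_0=s\sqrt{2/\pi}+O(\rho^{-2}),
 \qquad
 \mathcal I[|y|Z^2]=s\sqrt{2/\pi}\,\frac{h^2}{\alpha^2}
 +O\Bigl(\frac{h\Lambda}{\rho^2}\Bigr).
\]
Finally, $h\Lambda/\rho^2\le\rho^{-1.22}$,
$\varpi^3=O(\rho^{-1.47})$ and $\nu/\alpha'-\nu/\alpha=O(\rho^{-1.48})$.
Substitution in \eqref{eq:expand} gives \eqref{eq:sharp}.
\end{proof}

\subsection{Interaction Through Batching and Momentum}

Two samples can interact, within a batch or through momentum. This has
probability of order $\varpi^2$, the same order as the outward drift in
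\eqref{eq:sharp}. We need to know that the effect cancels in mean.

\begin{lemma}[Interaction estimate]
\label{lem:inter}
Fix a coordinate, omit its index, and put
$I_t=U_t-\sum_i\psi_{A_t}(x_{t,i})$. If $\alpha_t>0$,
$\|\omega_t\|\le\varphi_1\alpha_t$ and $\varpi_t\le1$, then
\[
 \E_t|p_t|\le C\varpi_t,
 \qquad
 \E_t|U_t-p_t|+\E_t|I_t|\le C\varpi_t^2 .
\]
If $(\theta_t,h_t)$ satisfies \eqref{eq:range}, then
$\E_tI_t=O(\rho^{-1.2})$.
\end{lemma}

\begin{proof}
The first bound follows from Lemma~\ref{lem:one} and subadditivity of
$|\psi_A|$. In $l$ steps, $\theta$ moves by $O(l)$ and $h$ rises by at most
$\gamma l$. Hence $\E_{t+l}p_{t+l}^2\le C(1+l)\varpi_t$, by
Lemma~\ref{lem:one} when $(1+l)\varpi_t$ is small and trivially otherwise.
Now \eqref{eq:Ubounds} gives $\E_t|U_t-p_t|\le C\varpi_t^2$.
The function $\psi_1$ vanishes at zero and is bounded together with its
first two derivatives. By scaling,
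\[
 |\psi_A(y+y')-\psi_A(y)-\psi_A(y')|\le C|\psi_A(y)|\,|\psi_A(y')|.
\]
Induction over the batch and independence give
$\E_t|p_t-\sum_i\psi_{A_t}(x_{t,i})|\le C\varpi_t^2$.

Assume \eqref{eq:range} and let $n=\lceil\log^2\rho\rceil$. Lags $k>n$
contribute $O(\rho^{-2})$ to $U_t$. For each sample $i$ of the batches
$t,\dots,t+n$, put $b_i=\alpha_tz_i$. These batches are typical w.o.p., and
then $|\log|x_i|+b_i|\le\Lambda/4$ for all $i$.

Call $i$ \emph{active} if $b_i<h_t+\Lambda$. Given $\F_t$, samples are active
independently, each with probability $O(\rho^{-0.49})$. An inactive sample
has $|x_i|\le e^{-3\Lambda/4}\sqrt{A_t}$. By the middle expression in
\eqref{eq:impulse}, setting all such $x_i$ to zero in the formula for $I_t$
costs $O(\rho^{-2})$. There are four cases.
\begin{enumerate}
\item At most one sample is active. Then $I_t=O(\rho^{-2})$.
\item At least three are active. This has probability $\tO(\rho^{-1.47})$.
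\item Exactly two samples $i,l$ are active, and two of $b_i,b_l,h_t$ are
within $\Lambda$ of each other. This has probability
$\tO(\rho^{-0.49}\Lambda/\rho)=\tO(\rho^{-1.22})$.
\item Exactly two are active, with $b_i+\Lambda<b_l<h_t-\Lambda$.
\end{enumerate}
In the last case, $|x_i|$, $|x_l|$ and $\sqrt{A_t}$ decrease in this order by
factors of at least $e^{\Lambda/2}$. If $i$ belongs to batch $t+k$, then
\eqref{eq:impulse} gives
\[
 I_t=-\kappa^k\sign(\xi_l)\,\one\{l\text{ belongs to batch }t\}+O(\rho^{-2}).
\]
The case and the indices are determined by the variables $z$. Given these,
$\sign(\xi_l)$ has mean $O(z_l)=O(\rho^{-0.49})$ by \eqref{eq:margin}. The
last case therefore contributes $\tO(\rho^{-1.47})$ to $\E_tI_t$.
\end{proof}

\section{Late-Time Dynamics Near the Teacher Direction}
\label{sec:late}

The limits involve the following quantities:
\begin{gather*}
 \lambda=B\sqrt{2/\pi},\qquad
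 D=\operatorname{diag}(1/s_j),\qquad
 \bar s=\sum_js_ju_j^2,\qquad
 c_0=\frac{2\gamma}{\bar s}\sqrt{\frac2\pi},\\
 \omega_\infty=\frac\gamma\lambda
 \Bigl(u-\frac{\Sigma^{-1}D^{-1}u}{\bar s}\Bigr)\in H,
 \qquad
 \mathcal P=\frac{2B}\pi\Pi D\Sigma,\\
 Q=\sqrt{\frac{\pi\gamma\lambda}2}\int_0^\infty
 e^{-v\mathcal P}\operatorname{Cov}(\Pi\sign\zeta)\,
 e^{-v\mathcal P^\top}dv .
\end{gather*}
For any diagonal $D'$, the operator $\Pi D'\Sigma$ is self-adjoint on
$(H,\|\cdot\|)$, with quadratic form $\omega^\top\Sigma D'\Sigma\omega$.
Thus $\mathcal P$ is positive definite on $H$ and the integral converges.
Also $Q\ne0$, because $\ip\zeta{\Pi\sign\zeta}=\sum_j|\zeta_j|$.

\subsection{Windows and Epochs}

Let $\varphi_0>0$ be a small constant, fixed in
Proposition~\ref{prop:contract}. The state at time $m$ is
\emph{admissible at scale $\rho$} if
\[
 \alpha_m=\rho,\qquad\|\omega_m\|\le\varphi_0\rho,
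 \qquad|A_m|_\infty\le\rho .
\]
It is \emph{aligned} if also $\|\omega_m\|\le\sqrt\rho$. Until
Theorem~\ref{thm:late}, we condition on $\F_m$. All estimates are for
$\rho\to\infty$ and are uniform in $m$ and in the state.

The \emph{mass} of a set of times is the sum of $\delta_t$ over it. Let
$n_1=\lceil\rho^{0.51}\rceil$. Divide the times from $m+n_1$ onward into
consecutive \emph{windows}, numbered from zero, each a shortest interval of
mass at least $\rho$. The \emph{epoch} consists of the first $n_1$ steps and
the first $\lceil3\rho^{0.6}\rceil$ windows.

An epoch may contain too many steps for a union bound, so we use the
following device. If a property holds w.o.p.\ at each given time, then by
Markov's inequality the times in the epoch at which it fails have mass at
most $1/\rho$ w.o.p. We call those times \emph{exceptional}. They contribute
$O(1/\rho)$ to any $\delta_t$-weighted sum of bounded terms. Two further
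tools are proved in Appendix~\ref{app}.

\begin{lemma}[Concentration with a lag]
\label{lem:conc}
Let $n\le\rho$. On an interval of mass at most $S$, suppose that
$\delta_t\le\delta$, that $Y_t$ is $\F_{t+n}$-measurable, that $|Y_t|\le1$,
and that $\E_tY_t^2\le v$. Then w.o.p.\ all partial sums of
$\delta_t(Y_t-\E_tY_t)$ are $\tO(\sqrt{nv\delta S}+n\delta)$.
The same holds with the filtration shifted in time.
\end{lemma}

We apply this lemma to $U_t$ after discarding lags above $\log^2\rho$. The
resulting error is smaller than every power of $1/\rho$.

\begin{lemma}[Stability over a window]
\label{lem:stable}
On a window starting at $l$, let $y_n\in H$ satisfy
\[
 y_n=y_l-\sum_{l\le t<n}\frac{\delta_t}\rho\mathcal P_ty_t+e_n,
 \qquad\|e_n\|\le\epsilon,
\]
where the $\mathcal P_t$ are self-adjoint and $0\preceq\mathcal P_t\preceq C$.
Then $\|y_n\|\le\|y_l\|+C\epsilon$ for as long as these relations hold. If
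$\mathcal P_t\succeq c$ on a set of mass at least $\rho/3$, then
$\|y_n\|\le(1-c')\|y_l\|+C\epsilon$ at the end of the window, with $c'>0$.
\end{lemma}

\subsection{Contraction of the Misalignment}

\begin{proposition}[Contraction]
\label{prop:contract}
There are $\varphi_0,c_1>0$ with the following property. Start from an
admissible state and put
\[
 \Omega_0=\|\omega_m\|+C\rho^{0.51},\qquad
 \Omega_k=\max\{(1-c_1)^k\Omega_0,\rho^{0.26}\}.
\]
Then w.o.p., for every window $k$ of the epoch and every $t$ in it,
\begin{equation}
 \|\omega_t\|\le2\Omega_k,\qquad
 |\alpha_t-\rho|\le C(\Omega_0+k\rho^{0.26})\le\rho/2 .
 \label{eq:apriori}
\end{equation}
At each given time in these windows, w.o.p.,
$|A_t|_\infty\le\rho/2$ and $\max_j(h_t)_j\le\sqrt\rho\log^2\rho$.
\end{proposition}

\begin{proof}
\emph{Upper bound on $A_t$.} Let $t\ge m+n_1$. Since
$|x_{t,i}|\le|\xi_{t,i}|$, w.o.p.
\[
 |A_t|_\infty\le1+\bar A_t,\qquad
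 \bar A_t=B\sum_{1\le k\le\log^2\rho}\beta_2^k\sum_i|\xi_{t-k,i}|^2 .
\]
Indeed, the omitted terms have mean smaller than every power of $1/\rho$.
Thus $|A_t|_\infty\le\rho/2$ w.o.p. Choose $C_0$ with
$\PP(1+\bar A_t>C_0)\le1/4$. By Lemma~\ref{lem:conc}, w.o.p.\ the times with
$|A_t|_\infty\le C_0$ have mass at least $\rho/2$ in every window.

\emph{Upper bound on $h_t$.} Let $n=\lceil\sqrt\rho\log\rho\rceil$. If
$r_t\le3\rho$, then $r_s\le4\rho$ during the preceding $n$ steps. Whenever
$r_s\le4\rho$, batch $s$ contains a margin of absolute value at most $n$
with conditional probability at least $cn/\rho$. Since
$e^{-cn^2/\rho}\le e^{-c\log^2\rho}$, such a batch occurs w.o.p.\ unless
$r_t>3\rho$. By \eqref{eq:typical}, it forces $\max_j(h_t)_j\le Cn$.

Call a time $t$ in window $k$ \emph{regular} if
\[
 \rho/2\le\alpha_t\le2\rho,\qquad\|\omega_t\|\le2\Omega_k,\qquad
 \max_j(h_t)_j\le\sqrt\rho\log^2\rho .
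\]
This event belongs to $\F_t$. By the preceding paragraph, the times at which
only the third condition fails are exceptional.

\emph{One window.} At a regular time,
$\varpi_t\le C(\rho^{-1/2}\log^2\rho+\Omega_k/\rho)$ in every coordinate.
Lemmas~\ref{lem:one} and~\ref{lem:inter} give
\begin{equation}
 \E_tU_t=-\rho^{-1}D_t\Sigma\omega_t
 +\tO(\rho^{-1})+O(\Omega_k^2/\rho^2),
 \label{eq:crude}
\end{equation}
where $D_t$ is diagonal, $0\preceq D_t\preceq C$, and $D_t\succeq c$ if
$|A_t|_\infty\le C_0$. Set $D_t=0$ at other times. Apply
Lemma~\ref{lem:conc} in each window to $U_t\one\{t\text{ regular}\}$, with
$v=\tO(\rho^{-1/2}+\Omega_k/\rho)$. Together with Lemma~\ref{lem:chain}, it
gives the following w.o.p. If window $k$ starts at $l$, and the first two
regularity conditions hold on $[l,n)$, then
\[
 \theta_n-\theta_l
 =-\sum_{l\le t<n}\frac{\delta_t}\rho D_t\Sigma\omega_t+e_n,
 \qquad
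 |e_n|\le\tO\bigl(\rho^{1/4}+\sqrt{\Omega_k}\bigr)+\frac{C\Omega_k^2}\rho
 \le C\varphi_0\Omega_k .
\]
Here we used $\rho^{0.26}\le\Omega_k\le2\varphi_0\rho$.

Suppose $\|\omega_l\|\le\Omega_k$. Apply $\Pi$ and Lemma~\ref{lem:stable}.
The constants do not depend on $\varphi_0$. So for small $\varphi_0$ we get
$\|\omega_n\|\le2\Omega_k$ within the window and
$\|\omega_n\|\le(1-c_1)\Omega_k\le\Omega_{k+1}$ at its end. The same identity
gives $|\alpha_n-\alpha_l|\le C\Omega_k$.

The first $n_1$ steps move $\theta$ by $O(\rho^{0.51})$, and
$\sum_{i\le k}\Omega_i\le C(\Omega_0+k\rho^{0.26})$. For small $\varphi_0$,
the total change of $\alpha$ is therefore below $\rho/2$. Induction on time
proves \eqref{eq:apriori}.
\end{proof}

\subsection{The Record Process}

Assume now that the starting state is aligned. Call window $k$ \emph{late}
if $k\ge\rho^{0.1}$. In late windows, and in the window preceding them,
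\eqref{eq:apriori} becomes
\begin{equation}
 \|\omega_t\|\le2\rho^{0.26},\qquad
 \alpha_t=\rho\,(1+O(\rho^{-0.14})).
 \label{eq:frozen}
\end{equation}
We compare all coordinates of $h_t$ with one scalar process that depends
only on the data:
\[
 \tilde h_t=\min\Bigl\{\sqrt\rho\log^2\rho,\
 \min_{1\le k\le n_1,\ i\le B}(\rho z_{t-k,i}+\gamma k)\Bigr\}.
\]

\begin{lemma}[Rayleigh threshold]
\label{lem:record}
W.o.p., the following hold in every late window.
\begin{enumerate}
\item Apart from exceptional times,
$|(h_t)_j-\tilde h_t|\le C\rho^{-0.14}\tilde h_t+\Lambda$ for all $j$.
\item The times with $\tilde h_t<3\Lambda$ have mass $O(\rho^{0.54})$.
\item All partial sums of
$\delta_t\bigl(\tilde h_t/\sqrt\rho-\sqrt{\pi\gamma/(2\lambda)}\bigr)$ and of
$\delta_t\bigl(\tilde h_t^2/\rho-2\gamma/\lambda\bigr)$ are $o(\rho)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $0\le y<\log^2\rho$, independence gives
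\[
 \PP(\tilde h_t>y\sqrt\rho)
 =\prod_{k=1}^{n_1}\PP(\rho z>y\sqrt\rho-\gamma k)^B .
\]
The density of $z$ at zero is $\sqrt{2/\pi}$. So for fixed $y$ the product
tends to $e^{-\lambda y^2/(2\gamma)}$. Its first $\lfloor\sqrt\rho\rfloor$
factors bound it by $Ce^{-cy}$. Hence the truncation in $\tilde h_t$ is
inactive w.o.p., and the first two moments of $\tilde h_t/\sqrt\rho$ tend to
the constants in claim 3. A union bound gives
$\PP(\tilde h_t<3\Lambda)\le C\Lambda^2/\rho=C\rho^{-0.46}$.

The variable $\tilde h_t$ depends only on the preceding $n_1$ batches.
Lemma~\ref{lem:conc} with lag $n_1$ bounds the fluctuations by
$\tO(\rho^{0.525})$ in claim 2 and by $\tO(\rho^{0.755})$ in claim 3. This
proves both claims.

For claim 1, write
\[
 A_t=e^{-2\gamma n_1}A_{t-n_1}+\sum_{k=1}^{n_1}e^{-2\gamma k}g_{t-k}^2 .
\]
By \eqref{eq:typical} and \eqref{eq:frozen}, w.o.p.\ each coordinate satisfies
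\[
 -\log|g_{t-k}|=(1+O(\rho^{-0.14}))\min_i\rho z_{t-k,i}+o(\Lambda)
 \qquad(1\le k\le n_1).
\]
The first term of $A_t$ is at most $\rho e^{-2\gamma n_1}$ w.o.p., which is
negligible because $n_1\gg\sqrt\rho\log^2\rho$. The logarithm of the sum
differs from that of its largest term by $O(\log\rho)$.
\end{proof}

\subsection{Growth of the Norm and Law of the Misalignment}

Let $S_t=\sum_{m\le s<t}\delta_s$ and $y_t=\omega_t-\omega_\infty$.

\begin{proposition}[One epoch]
\label{prop:epoch}
From an aligned state, w.o.p.,
\[
 \alpha_t^2=\rho^2+c_0S_t+o(\rho^{1.6})
\]
throughout the epoch. In its windows with index at least $\rho^{0.2}$,
\[
 \|y_t\|\le o(1)+\tO\bigl(\delta_m^{1/2}\rho^{1/4}\bigr).
\]
\end{proposition}

\begin{proof}
Consider a late time that is not exceptional. If $\tilde h_t\ge3\Lambda$,
every coordinate is in the range \eqref{eq:range}.
Lemmas~\ref{lem:one}, \ref{lem:inter} and~\ref{lem:record} then give
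\[
 \E_tU_t=\frac{2B}\pi D\Sigma
 \Bigl(\frac{\tilde h_t^2}{2\rho^2}u-\frac{\omega_t}{\alpha_t}\Bigr)
 +O(\rho^{-1.1}).
\]
If $\tilde h_t<3\Lambda$, the same formula holds with error
$O(\rho^{-0.74})$, by \eqref{eq:crude}. Those times contribute
$O(\rho^{-0.2})$ per window. Averaging $\tilde h_t^2$ by
Lemma~\ref{lem:record}, we obtain, within each late window starting at $l$,
\begin{equation}
 \sum_{l\le t<n}\delta_t\E_tU_t
 =\frac{2B}\pi D\Sigma\sum_{l\le t<n}\frac{\delta_t}{\alpha_t}
 \Bigl(\frac\gamma\lambda u-\omega_t\Bigr)+o(1).
 \label{eq:mean}
\end{equation}

\emph{The norm.} Take the inner product of \eqref{eq:mean} with $D^{-1}u$.
The term containing $\omega_t$ vanishes exactly, since
$u^\top\Sigma\omega_t=0$. Sum over the late windows. The errors add up to
$o(\rho^{0.6})$. Lemma~\ref{lem:conc}, applied over all late windows at once
with $v=\tO(\rho^{-1/2})$, bounds the partial sums of
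$\delta_t(U_t-\E_tU_t)$ by $\tO(\rho^{0.55})$. By \eqref{eq:apriori},
$\alpha$ moves by $O(\rho^{0.51})$ before the late windows, and
$\ip{D^{-1}u}{\theta_t}=\bar s\alpha_t+O(\rho^{0.51})$ throughout. Therefore
\[
 \alpha_t-\rho
 =\frac{2B\gamma}{\pi\lambda\bar s}\,\frac{S_t}\rho+o(\rho^{0.6})
 =\frac{c_0S_t}{2\rho}+o(\rho^{0.6}).
\]
This is the first claim.

\emph{The misalignment.} The definition of $\omega_\infty$ gives
$\mathcal P(\gamma u/\lambda-\omega_\infty)=0$. Put
\[
 N_t=(p_t-\E_tp_t)\one\{t\text{ regular}\}.
\]
At late regular times, Lemma~\ref{lem:inter} gives
$\E_t|U_t-p_t|^2=\tO(1/\rho)$. So, by Lemma~\ref{lem:conc}, replacing
$U_t-\E_tU_t$ by $N_t$ costs $\tO(\sqrt{\delta_m})+o(1)$ per window. Applying
$\Pi$ to \eqref{eq:mean} and using Lemma~\ref{lem:chain}, we get
\begin{equation}
 y_n=y_l-\sum_{l\le t<n}\frac{\delta_t}{\alpha_t}\mathcal Py_t
 +\sum_{l\le t<n}\delta_t\Pi N_t+o(1)+\tO(\sqrt{\delta_m}).
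 \label{eq:ou}
\end{equation}
The martingale sum is $\tO(\delta_m^{1/2}\rho^{1/4})$ by
Lemma~\ref{lem:conc}. Iterating Lemma~\ref{lem:stable} over the late windows
proves the second claim.
\end{proof}

Let $\mathcal E=\{L(\theta_t)\to0\}$, and let $\mathcal B_R$ be the set of
admissible states at scales $\rho\ge R$.

\begin{theorem}[Late-time law of Adam]
\label{thm:late}
Almost surely on $\mathcal E$,
\begin{equation}
 \frac{\alpha_t^2}{\sum_{s\le t}\eta_s}\longrightarrow c_0K,
 \qquad
 \|\omega_t-\omega_\infty\|\le o(1)+t^{(1-5a)/8}(\log t)^C .
 \label{eq:main}
\end{equation}
If $a\le1/5$, then, conditionally on $\mathcal E$,
\begin{equation}
 \frac{\omega_t-\omega_\infty}{(K\eta_t)^{1/2}\alpha_t^{1/4}}
 \Longrightarrow N(0,Q).
 \label{eq:clt}
\end{equation}
From any state in $\mathcal B_R$, at any time, the conditional probability
of $\mathcal E$ is at least $1-C/R$.
\end{theorem}

The conditioning is legitimate because $\PP(\mathcal E)>0$, as shown in
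Theorem~\ref{thm:global} using only the last assertion.

\begin{proof}
\emph{Almost sure statements.} Start in $\mathcal B_R$ with $R$ large. Begin
a new epoch at the start of window $\lceil\rho^{0.6}\rceil$ of the current
one, and repeat. Denote the new starting times and scales by $m_i$ and
$\rho_i$, $i\ge1$. By Proposition~\ref{prop:contract}, w.o.p.\ the state at
$m_1$ is aligned and $\rho_1\ge R/2$. Given an aligned state at $m_i$, the
conclusions of Propositions~\ref{prop:contract} and~\ref{prop:epoch} fail
with probability $O(\rho_i^{-2})$. When they hold, the next state is aligned
and $\rho_{i+1}\ge\rho_i+1$. So all epochs succeed with probability at least
$1-C/R$.

On this event, summing over epochs gives
$\alpha_t^2\sim c_0\sum_{s<t}\delta_s$. The mass of epoch $i$ is
$o(\rho_i^2)$, so $m_{i+2}/m_i\to1$. The interval $[m_{i+1},m_{i+2}]$ lies in
the part of epoch $i$ covered by the second claim of
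Proposition~\ref{prop:epoch}. Since
$\delta_t^{1/2}\alpha_t^{1/4}\asymp t^{(1-5a)/8}$, we obtain
\eqref{eq:main}. Then $\|\omega_t\|^2/\alpha_t\to0$, and $\mathcal E$ holds by
Lemma~\ref{lem:static}. This proves the last assertion.

On $\mathcal E$ we have $\alpha_t\to\infty$ and
$\|\omega_t\|/\alpha_t\to0$. Also $\sup_t\E|A_t|_\infty<\infty$, so
$\liminf_t|A_t|_\infty<\infty$ almost surely. Thus, almost surely on
$\mathcal E$, the process enters every $\mathcal B_R$. Apply the preceding
argument at the entrance time. The probability that $\mathcal E$ holds and
\eqref{eq:main} fails is at most $C/R$ for every $R$, hence zero.

\emph{Gaussian limit.} Let $a\le1/5$ and
$\bar\alpha_t=(c_0\sum_{s<t}\delta_s)^{1/2}$. Choose a deterministic
$m=m(t)$ with $S_t\sim\bar\alpha_t^{3/2}$. Then $m/t\to1$. With conditional
probability tending to one given $\mathcal E$, the state at $m$ is aligned
at a scale $\rho\in[\bar\alpha_t/2,2\bar\alpha_t]$. Condition on any
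sequence of such states. The time $t$ lies in a window of index
$\asymp\sqrt\rho$, and $\varsigma:=\delta_t^{1/2}\rho^{1/4}$ is bounded below.

Starting from zero at the beginning of window $\lceil\rho^{0.2}\rceil$,
define
\[
 y'_{s+1}=(I-\delta_s\mathcal P/\rho)\,y'_s+\delta_s\Pi N_s .
\]
From this window on, replacing $\alpha_s$ by $\rho$ in \eqref{eq:ou} costs
$\tO(\rho^{-0.14}\varsigma)$. All errors in \eqref{eq:ou} are then
$o(\varsigma)$. By Lemma~\ref{lem:stable}, w.o.p.\ $y_t-y_t'=o(\varsigma)$.
Moreover,
\[
 y'_t=\sum_{s<t}\delta_s\Phi_s\Pi N_s,
 \qquad
 \Phi_s=\prod_{s<s'<t}(I-\delta_{s'}\mathcal P/\rho).
\]
This is a sum of martingale differences, each of size
$O(\delta_t)=o(\varsigma)$.

To find its covariance, fix a time $s$ that is not exceptional. Then
$|(h_s)_j-\tilde h_s|=\tO(\rho^{0.36})$ for all $j$. Outside an event of
conditional probability $O(\rho^{-0.6})$, batch $s$ has these properties: it
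is typical; no $\rho z_{s,i}$ is within $\rho^{0.4}$ of $\tilde h_s$; at most
one is below $\tilde h_s$; and for that sample $\sign\xi=\sign\zeta$. In that
case \eqref{eq:typical} gives
\[
 p_s=\sum_i\one\{\rho z_{s,i}<\tilde h_s\}\sign\zeta_{s,i}+O(\rho^{-2}).
\]
Since $|\E_sp_s|^2=\tO(1/\rho)$, it follows that
\[
 \E_s[N_sN_s^\top]
 =\frac{\lambda\tilde h_s}\rho\operatorname{Cov}(\sign\zeta)+O(\rho^{-0.6}).
\]
Put $v=(S_t-S_s)/\rho$. On $H$, the matrix $\Phi_s$ has norm at most
$Ce^{-cv}$, and it equals $e^{-v\mathcal P}+o(1)$ uniformly for bounded $v$.
Also $\delta_s/\delta_t\to1$ uniformly. Summation by parts and claim 3 of
Lemma~\ref{lem:record} allow us to replace $\tilde h_s$ by
$\sqrt{\pi\gamma\rho/(2\lambda)}$. Hence the predictable covariance of
$y'_t/\varsigma$ tends to $Q$ in probability.

A martingale array with uniformly vanishing increments, whose predictable
covariance tends in probability to a constant matrix $Q$, converges in law
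to $N(0,Q)$ \citep[Corollary~3.1]{HallHeyde}. So $y_t/\varsigma$ converges to
$N(0,Q)$ conditionally on $\F_m$, uniformly over the states considered.
Finally, $\PP(\mathcal E\mid\F_m)\to\one_{\mathcal E}$ in $L^1$, which gives
\eqref{eq:clt}.
\end{proof}

\section{Dynamical Selection From Arbitrary Initialization}
\label{sec:global}

It remains to show that Adam reaches $\mathcal B_R$. Its mean update is not a
gradient of $L$. We instead compare the two tails of each gradient
coordinate, a comparison that survives batching and normalization.

\subsection{A Tail Comparison}

For a real random variable $x$, let $\Delta_x(y)=\PP(x>y)-\PP(-x>y)$.

\begin{lemma}[Tail comparison]
\label{lem:tail}
Let $x_1,\dots,x_B$ be independent copies of a variable $x$ with
$|x|\le|\xi|$ and $\Delta_x\ge0$ on $(0,\infty)$. Then, for all $A>0$,
\[
 \E\psi_A\Bigl(\sum_ix_i\Bigr)
 \ge\frac1{2\sqrt{1+A}}\inf_{0<y\le C}\Delta_x(y).
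\]
\end{lemma}

\begin{proof}
The function $\Delta_x$ is even almost everywhere. Reverse the signs of the
$x_i$ one at a time. With $b_i=\sum_{l>i}x_l-\sum_{l<i}x_l$,
\[
 2\,\E\psi_A\Bigl(\sum_ix_i\Bigr)
 =\sum_i\E[\psi_A(b_i+x_i)-\psi_A(b_i-x_i)]
 =\sum_i\E\int_{\mathbb R}\psi_A'(b_i+y)\Delta_x(y)\,dy .
\]
Every term is nonnegative. Choose $C$ with $\PP(|b_1|\le C-1)\ge1/2$, and use
$\int_{-1}^1\psi_A'=2(1+A)^{-1/2}$.
\end{proof}

\subsection{Drift at Large and at Bounded Radius}

Define
\[
 f(\theta)=\sqrt{1+r^2}-\alpha\ge0,\qquad
 \mathcal K=\{\theta:\|\omega\|\le\varphi_0\alpha\},\qquad
 \Xi_t=(1+|A_t|_\infty)^{-1/2}.
\]
The function $f$ is a smoothed multiple of the perceptron loss. It satisfies
the hypothesis of Lemma~\ref{lem:chain} with $J=C/(1+r)$.

\begin{lemma}[Large radius]
\label{lem:far}
There is $c_2>0$ with the following property. For every $\epsilon>0$ there
are $R_1$ and $n$ such that, whenever $r_t\ge R_1$ and
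$\theta_t\notin\mathcal K$,
\[
 \ip{\nabla f(\theta_t)}{\E_tU_t}\le-c_2\Xi_t+e_t,
\]
where $e_t\ge0$ and $\E_me_t\le\epsilon$ for all $m\le t-n$.
\end{lemma}

\begin{proof}
Define $U_t^\circ$ by the middle expression in \eqref{eq:impulse}, keeping
$A_t$ and replacing every sample gradient from time $t$ on by
$x^\circ=\one\{\ip{\theta_t}\xi<0\}\xi$. Symmetry of $X$ gives, for $y>0$,
\[
 \Delta_{x^\circ_j}(y)
 =2\PP(\ip uX>0,\,X_j>y)-2\PP(\ip{\theta_t}X>0,\,X_j>y).
\]
A bivariate Gaussian orthant probability is continuous and strictly
increasing in the correlation. So $\Delta_{x_j^\circ}$ has the sign of
$v_j$, where $v=\Sigma(u-\theta_t/r_t)$. It is bounded away from zero on
$(0,C]$ when $v_j$ is. Outside $\mathcal K$ we have $|v|\ge c$. Condition on
the later batches and apply Lemma~\ref{lem:tail} to
$\sign(v_j)x_j^\circ$. Every coordinate and every lag contributes
nonnegatively to $\ip v{\E_tU_t^\circ}$, and lag zero gives
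\[
 \ip v{\E_tU_t^\circ}\ge c_2\Xi_t .
\]
Since $\nabla f(\theta_t)=-v+O(r_t^{-2})$, it remains to compare $U_t$ with
$U_t^\circ$.

For a sample at lag $k$,
$|x-x^\circ|\le|\xi|\exp(-|\ip{\theta_t}\xi|+Ck|\xi|)$, and
$|\ip{\theta_t}\xi|/r_t$ is half-normal. Hence, in each coordinate,
$|x-x^\circ|/\sqrt{A_t}\to0$ in conditional probability as
$(1+(h_t)_+)/r_t\to0$. By \eqref{eq:impulse}, $\E_t|U_t-U_t^\circ|$ then tends
to zero uniformly.

Finally, fix $\epsilon'>0$. If $n$ is large, then with probability at least
$1-\epsilon'$ one of the $n$ batches before $t$ contains a sample with
$|\ip{\theta_s}\xi|\le\epsilon'r_s$. By Lemma~\ref{lem:cancel}, we then have
$\max_j(h_t)_j\le\epsilon'r_t+C(n,\epsilon')$ with probability at least
$1-2\epsilon'$, given $\F_{t-n}$. Choose $\epsilon'$ small and then $R_1$
large.
\end{proof}

In bounded regions we use the least advanced coordinate,
\[
 \underline\alpha(\theta)=\min_{j:\,u_j\ne0}\frac{\theta_j}{u_j}.
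\]

\begin{lemma}[Bounded radius]
\label{lem:near}
Let $\Sigma=I$ and $a>0$. For every $R'$ there is $c_3>0$ with the following
property. For every $\epsilon>0$ there is a smooth function $F$, with bounded
first and second derivatives, such that $F\le r+1$ and, for all $t$ beyond a
deterministic time,
\[
 \ip{\nabla F(\theta_t)}{\E_tU_t}\ge c_3\Xi_t\one\{r_t\le R'\}-\epsilon .
\]
\end{lemma}

\begin{proof}
Since $\alpha=\sum_{u_j\ne0}u_j^2(\theta_j/u_j)$, we have
$\underline\alpha\le\alpha\le r$. A minimizing index $j$ therefore satisfies
$\omega_j/u_j\le0$. By reflection assume $u_j>0$, so that
$\nu=\omega_j\le0$ in \eqref{eq:regress}.

Condition on $z$ and $\Gamma$, and let $y>0$. The density of $\xi_j$ is
strictly larger at $y$ than at $-y$. The weight $\sigma(-q)$ is at least as
large at $y$ as at $-y$, and $y\sigma(-q)\to\infty$ as $y\to\infty$. Hence
$x=\sigma(-q)\xi_j$ satisfies $\Delta_x>0$ on $[0,\infty)$. As $x$ has no
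atoms, $\Delta_x(y)$ is jointly continuous in $(\theta,y)$. It is thus bounded
away from zero on the compact set where $r\le R'+1$, $\omega_j\le0$ and
$0\le y\le C$.

Let $\theta'=\theta_t+w$ with $|w|\le\epsilon_1\le1$. Define $U'_t$ by the
middle expression in \eqref{eq:impulse}, keeping $A_t$ and evaluating all
gradients from time $t$ on at $\theta'$. As in the previous proof,
Lemma~\ref{lem:tail} gives
\[
 \ip{\nabla\underline\alpha(\theta')}{\E_tU_t'}
 \ge c_3\Xi_t\one\{r_t\le R'\}
\]
wherever $\underline\alpha$ is differentiable.

At lag $k$, the true and frozen weights of a sample differ by a factor of at
most $\exp((\epsilon_1+Ck\delta_t)|\xi|)$. By Lemma~\ref{lem:cancel} at
$\theta'$, the ratio of the true and frozen batch gradients tends to one in
probability, in each coordinate, as $\epsilon_1+\delta_t\to0$. This is
uniform in the state. Thus $\E_t|U_t-U_t'|\to0$ uniformly. Take for $F$ the
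convolution of $\underline\alpha$ with a smooth probability density supported
in $\{|w|\le\epsilon_1\}$, with $\epsilon_1$ small, and average the last
display over $w$.
\end{proof}

\subsection{Entrance Into the Late-Time Regime}

\begin{lemma}[Accessibility]
\label{lem:access}
Fix $R,R'$. If $r_m\le R'$ and $|A_m|_\infty\le R'$, then the conditional
probability of later entering $\mathcal B_R$ is at least some $q_m>0$. If
$a=0$, the bound can be chosen independently of $m$.
\end{lemma}

\begin{proof}
Take $\rho$ large in terms of $R,R'$. We prescribe a finite run of batches.
All samples will have $\sign\xi_j=\sign u_j$ when $u_j\ne0$, and $\xi_j>0$
otherwise. The density of $\xi$ is positive on this orthant.

In the first batch require $|\xi_j|\in[1/\rho,2/\rho]$ for all $j$. Then run
one phase for each $j$ with $u_j\ne0$. In phase $j$ require
$|\xi_j|\in[1/\rho,2/\rho]$ and $|\xi_k|\le\epsilon$ for $k\ne j$. End the
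phase when $\theta_j/u_j\ge\rho$.

As long as $|\theta|\le C\rho$, all weights $\sigma(-\ip\theta\xi)$ lie in
$[c,1]$. During phase $j$, the coordinate $(p_t)_j$ has the sign of $u_j$.
After $O(\log\rho)$ steps its absolute value is at least $c$. By
\eqref{eq:Ubounds} and Lemma~\ref{lem:chain}, the phases end within a total
number $n$ of steps that does not depend on $\epsilon$. If $a=0$, it does not
depend on $m$ either.

The first batch ensures $A_t\ge c\rho^{-2}\beta_2^{\,n+1}$ in every
coordinate during the run. Choose $\epsilon$ so small that, for each $j$, the
sum of $|(p_t)_j|$ over the other phases is at most one. Each coordinate then
moves by $O(1)$ outside its own phase and is monotone up to $O(1)$ within it.
This also maintains $|\theta|\le C\rho$. At the end,
$\theta=\rho u+O(1+R')$ and $|A|_\infty\le R'+1$, so the state is in
$\mathcal B_R$. Each of the at most $n+1$ requirements has conditional
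probability bounded below.
\end{proof}

\begin{theorem}[Global selection]
\label{thm:global}
For every initialization, $\PP(\mathcal E)>0$. If $\Sigma=I$ or $a=0$, then
$\PP(\mathcal E)=1$.
\end{theorem}

\begin{proof}
Fix $R$ such that $\mathcal E$ has probability at least $1/2$ from every
state in $\mathcal B_R$. The first claim follows from Lemma~\ref{lem:access}
with $m=1$. For the second, by L\'evy's zero--one law, it suffices to bound
$\PP(\mathcal E\mid\F_m)$ below by a positive constant for all $m$.

Take $\epsilon>0$ small and $R_1$ from Lemma~\ref{lem:far}. Let
$R'=\max\{R_1,2R,1/\epsilon\}$. We may assume $\varphi_0\le1$. Then a state
with $|A_t|_\infty\le R'/2$, $r_t>R'$ and $\theta_t\in\mathcal K$ lies in
$\mathcal B_R$. In each case we choose a stopping time $\tau\ge m$ and a
function $W\ge0$. Let $d_t$ be $\ip{\nabla W(\theta_t)}{\E_tU_t}$ plus the
error $C\delta_tJ(\theta_t)$ of Lemma~\ref{lem:chain}. We claim that, for
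large $t<\tau$,
\begin{equation}
 d_t\le-c_2\Xi_t+e_t+C\epsilon+C\one\{|A_t|_\infty>R'/2\},
 \label{eq:lyap}
\end{equation}
with $C$ independent of $\epsilon$.

If $a=0$, take $W=f$. Let $\tau$ be the first time at which the state is in
$\mathcal B_R$, or satisfies $r_t\le R'$ and $|A_t|_\infty\le R'/2$. Before
$\tau$, the bound $|A_t|_\infty\le R'/2$ implies $r_t>R'$ and
$\theta_t\notin\mathcal K$. So \eqref{eq:lyap} follows from
Lemma~\ref{lem:far} and $J=C/(1+r)$.

If $a>0$ and $\Sigma=I$, let $\tau$ be the entrance time of $\mathcal B_R$.
Take a smooth $\chi\ge0$ with $-1\le\chi'\le0$, with $\chi''$ bounded, and
with $\chi'=-1$ on $(-\infty,R'+1]$. Set
\[
 W=f+C_1\chi(F),
\]
where $F$ comes from Lemma~\ref{lem:near} with tolerance $\epsilon/C_1$. The
second term adds at most $\epsilon-C_1c_3\Xi_t\one\{r_t\le R'\}$ to the drift.
Choose $C_1$ so that $C_1c_3(1+R')^{-1/2}$ exceeds $c_2$ plus the uniform
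bound on the drift of $f$. This handles the states with $r_t\le R'$ and
$|A_t|_\infty\le R'/2$. The other states are handled as before, and now
$\delta_tJ\to0$. Thus \eqref{eq:lyap} holds again.

Let $P=\PP(\tau=\infty\mid\F_m)$. For large $t$ we have
$\E_m|A_t|_\infty\le C$, so H\"older's inequality gives
\[
 P\le\bigl(\E_m[\Xi_t\one\{t<\tau\}]\bigr)^{2/3}
 \bigl(\E_m\Xi_t^{-2}\bigr)^{1/3}
 \le C\bigl(\E_m[\Xi_t\one\{t<\tau\}]\bigr)^{2/3}.
\]
With \eqref{eq:lyap} and Markov's inequality, this yields
$\E_m[d_t\one\{t<\tau\}]\le-cP^{3/2}+C\epsilon$ for large $t$. On the other
hand, $\{t<\tau\}\in\F_t$, and Lemma~\ref{lem:chain} gives
\[
 0\le\E_mW(\theta_{n\wedge\tau})
 \le W(\theta_m)+O_W(1)+\sum_{m\le t<n}\delta_t\E_m[d_t\one\{t<\tau\}].
\]
Since $\sum_t\delta_t=\infty$, we must have $cP^{3/2}\le C\epsilon$. For small
$\epsilon$, therefore, $P\le1/2$.

At time $\tau$ the state is in $\mathcal B_R$, or else $a=0$ and
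Lemma~\ref{lem:access} applies with a uniform bound. In either case
$\PP(\mathcal E\mid\F_m)$ is bounded below independently of $m$.
\end{proof}

\section{The Two-Fifths Law and the Fisher-Width Branches}

We now combine the dynamics with the low-loss geometry. Let
\[
 c_\alpha=\sqrt{\frac{c_0K\eta}{1-a}},
 \qquad
 \mathcal Z\sim N\bigl(0,\,K\eta\sqrt{c_\alpha}\,Q\bigr),
\]
so that $\alpha_t\sim c_\alpha t^{(1-a)/2}$. The two corollaries hold
unconditionally if $\Sigma=I$ or $a=0$. Otherwise they hold conditionally on
$\mathcal E$.

\begin{corollary}[Loss curve of Adam]
\label{cor:loss}
\leavevmode
\begin{enumerate}
\item If $0\le a<1/5$, then
\[
 t^{(1+3a)/4}L(\theta_t)\Longrightarrow
 \frac{\|\mathcal Z\|^2}{2\sqrt{2\pi}\,c_\alpha}.
\]
\item If $a=1/5$, then
\[
 t^{2/5}L(\theta_t)\Longrightarrow
 \frac{\pi^2+3\|\omega_\infty+\mathcal Z\|^2}{6\sqrt{2\pi}\,c_\alpha}.
\]
Almost surely, $c\le t^{2/5}L(\theta_t)\le(\log t)^C$ for all large $t$.
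\item If $1/5<a<1$, then, almost surely,
\[
 t^{(1-a)/2}L(\theta_t)\longrightarrow
 \frac{\pi^2+3\|\omega_\infty\|^2}{6\sqrt{2\pi}\,c_\alpha}.
\]
\end{enumerate}
In particular, $2/5$ is the best exponent among these schedules.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:late},
$t^{-(1-5a)/8}(\omega_t-\omega_\infty)\Rightarrow\mathcal Z$ for $a\le1/5$,
and $\omega_t\to\omega_\infty$ for $a>1/5$. Insert these limits and
\eqref{eq:main} into Lemma~\ref{lem:static}. The limit laws have no mass at
zero because $Q\ne0$.
\end{proof}

\begin{corollary}[Fisher-width branches of Adam]
\label{cor:branch}
For every compact probe with $w_T>0$, almost surely,
\[
 w_F(T;\theta_t)\sim(2\pi)^{-1/4}c_\alpha^{-1/2}\,w_T\,t^{-(1-a)/4}.
\]
The matched-loss ratio behaves as follows.
\begin{enumerate}
\item If $0\le a<1/5$, then
$t^{(1-5a)/8}\mathcal R(\theta_t)\Rightarrow\pi/(\sqrt3\,\|\mathcal Z\|)$.
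Thus $w_F\asymp L^{(1-a)/(1+3a)}$ in probability.
\item If $a=1/5$, then
$\mathcal R(\theta_t)\Rightarrow
(1+3\|\omega_\infty+\mathcal Z\|^2/\pi^2)^{-1/2}$.
\item If $1/5<a<1$, then almost surely
$\mathcal R(\theta_t)\to(1+3\|\omega_\infty\|^2/\pi^2)^{-1/2}$.
For $\Sigma=I$ this limit is
\[
 \left[1+\frac{3(\log\beta_2)^2}{8\pi B^2}
 \left(\frac{\sum_ju_j^2(1-u_j^2)}
 {\bigl(\sum_ju_j^2\sqrt{1-u_j^2}\bigr)^2}-1\right)\right]^{-1/2}.
\]
It does not depend on $\eta$, $a$ or $\beta_1$. It is smaller than one unless
all nonzero coordinates of $u$ have the same absolute value.
\end{enumerate}
\end{corollary}

\begin{proof}
The limits follow from Lemma~\ref{lem:static} as in the previous proof. For
$\Sigma=I$ we have $s_j^2=1-u_j^2$ and
\[
 \|\omega_\infty\|^2
 =\frac{\gamma^2}{\lambda^2}\Bigl(\frac{\sum_ju_j^2s_j^2}{\bar s^2}-1\Bigr),
 \qquad
 \frac{\gamma^2}{\lambda^2}=\frac{\pi(\log\beta_2)^2}{8B^2}.
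\]
The last assertion is the equality case of Jensen's inequality with weights
$u_j^2$.
\end{proof}

\section{Discussion and Conclusion}
\label{sec:discussion}

\paragraph{What is proved.}
In the isotropic model of \citep{Ky}, both the loss exponent and the
Fisher-width branch depend on the optimizer. One-pass Adam with zero
stability constant converges almost surely from every initialization. With
step sizes $\eta t^{-1/5}$ it attains the exponent $2/5$, while SGD with
bounded steps cannot improve on $1/3$. The batch size is fixed, so these are
also exponents in the number of samples. At matched loss, the Fisher width of
Adam differs from that of gradient flow by a factor common to all
nondegenerate probes. This factor is determined by the misalignment that
Adam maintains.

\paragraph{Limits of the result.}
The theorems are asymptotic. Heuristically, the record regime begins when
the threshold $h\asymp\sqrt{\gamma\alpha/B}$ is large, that is, when
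$\alpha\gg B/\gamma$. This is late for large batches and for $\beta_2$ near
one. A positive stability constant $\varepsilon$ suppresses margins above
roughly $\log(1/\varepsilon)$. In that case we expect the present laws only
in the range
\[
 1\ll\gamma\alpha/B\ll\log^2(1/\varepsilon),
\]
and we have not proved such a crossover. The constant displacement in
Corollary~\ref{cor:branch} is very small for $\beta_2$ near one, and we do not
claim that it explains the neural-network measurement in \citep{Ky}. The
comparison with SGD excludes schedules whose peak grows with the training
horizon, which can behave differently \citep{Lee}.

\paragraph{What remains open.}
For correlated covariates and decaying steps, we prove convergence of the
loss only with positive probability. For non-Gaussian data, the restoring
operator need not be self-adjoint, so even local stability requires a new
argument. The main question is whether the exponent $2/5$ persists for many
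classes and for networks with trained features. The record mechanism itself
uses only exponentially decaying sample gradients and a positive density of
margins at zero, and both are present in those settings.

\appendix
\section{Technical Proofs}
\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:cancel}]
Write $\xi=e^y\xi'$ with $e^y=|\Sigma^{-1/2}\xi|$. The variable $y$ is
independent of $\xi'$ and has a bounded density. Given $\xi'$, the logarithm
of $|\sigma(-\ip\theta\xi)\xi_j|$ equals a constant plus
\[
 k(y)=y+\log\sigma(-q),\qquad q=e^y\ip\theta{\xi'}.
\]
We have $k'=1-q\sigma(q)$. If $\ip\theta{\xi'}\le0$, then $k'\ge1$. Otherwise
$k''\le k'-1<0$, so $k$ is concave, and for $\epsilon\le1/4$ the set
$\{|k'|\le\sqrt\epsilon\}$ has length $O(\sqrt\epsilon)$. In both cases the
preimage under $k$ of an interval of length $4\epsilon$ has measure
$O(\sqrt\epsilon)$, uniformly in $\theta$ and $\xi'$. Since $\xi_j\ne0$ almost
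surely, this also excludes atoms.

If $|g_j|\le\epsilon|(x_i)_j|$, then $\log|(x_i)_j|$ lies in an interval of
length $4\epsilon$ determined by the other samples. Condition on those
samples and sum over $i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Freedman's inequality \citep{Freedman} states that a martingale starting at
zero, with increments bounded by $b$ and predictable variance at most $V$,
ever exceeds $x$ in absolute value with probability at most
$2\exp(-x^2/(2V+2bx))$.

Split the times into residue classes modulo $n$. In class $i$, the terms
$\delta_t(Y_t-\E_tY_t)$ are martingale differences bounded by $2\delta$. Their
predictable variance is at most $V_i=v\sum_{t\equiv i}\delta_t^2$. So
w.o.p.\ their partial sums are at most $(\sqrt{V_i}+\delta)\log^2\rho$,
simultaneously for all $i$. By Cauchy--Schwarz,
$\sum_i\sqrt{V_i}\le\sqrt{nv\delta S}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
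The sequence $\tilde y_n=y_n-e_n$ starts at $y_l$ and satisfies
\[
 \tilde y_{n+1}
 =\Bigl(I-\frac{\delta_n}\rho\mathcal P_n\Bigr)\tilde y_n
 -\frac{\delta_n}\rho\mathcal P_ne_n .
\]
For large $\rho$ the matrix in parentheses has norm at most one. Its norm is
at most $e^{-c\delta_n/\rho}$ when $\mathcal P_n\succeq c$. The forcing terms
have total norm at most $C\epsilon$ over a window. Iteration gives both
bounds.
\end{proof}

\end{document}
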